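\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\Cov{\mathrm{Cov}}
\def\Var{\mathrm{Var}}
\def\Reg{\mathcal{R}}
\def\Rbar{\overline{\mathcal{R}}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\V{\mathcal{V}}
\def\half{\tfrac12}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Bayesian Universal Probability Assignment\\ and the Cost of Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a forecaster who holds one exchangeable belief, and revises it only by Bayes' rule, cope with an arbitrary sequence over a finite alphabet? It is shown that this is possible if the prior is drawn at random, once, independently of the sequence, the loss function and the horizon. For a suitable random prior, minimizing the expected loss under the Bayesian predictive distribution is Hannan-consistent for every bounded loss and for the log loss. The best possible order of the regret is also determined, with regret measured by the worst-case expectation of its positive part over bounded losses. With two states it is $n^{1/2}$, as for unrestricted forecasters. With any fixed number of states larger than two it is $n^{3/4}$: an explicit random prior achieves $O(n^{3/4})$, and no random prior achieves $o(n^{3/4})$.
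\end{abstract}

\section{Introduction}
A sequence of states $x_1,x_2,\ldots$ from a finite set $\mathcal X$ of size $K\ge2$ is revealed one state at a time. Before seeing $x_t$, a decision maker picks a strategy $\hat b_t\in\mathcal B$, and then pays $l(\hat b_t,x_t)$. The sequence is arbitrary, and the aim is to pay little more than the best constant strategy. Lomnitz and Feder \cite{LF} asked whether this can be done by way of probabilities. A forecaster who does not know $l$ announces a distribution $P_t$, and the decision maker plays
\begin{equation}\label{eq:act}
\hat b_t=\argmin_{b\in\mathcal B}\sum_x P_t(x)\,l(b,x).
\end{equation}
They call the assignment $P_t$ \emph{universal} for a class of losses if \eqref{eq:act} is Hannan-consistent for each of them. Let $N_t(x)$ count the occurrences of $x$ up to time $t$. Laplace's rule $P_t(x)\propto N_{t-1}(x)+1$ fails for the 0-1 loss, as does every deterministic rule. Their ``Follow the Perturbed Frequency'' (FPF) rule, $P_t(x)\propto N_{t-1}(x)+h_tu_t(x)$, with uniform dithers $u_t(x)$ and, say, $h_t=\sqrt t$, is universal for bounded losses and the log loss.

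This result is offered in \cite{LF} as partial support for the subjectivist view of probability. A subjectivist, however, would not forecast in this way. In de Finetti's account \cite{deFinetti}, learning from frequencies follows from a single judgment, that the order of the observations is irrelevant. A belief about the infinite sequence with this property, called exchangeability, is a mixture of i.i.d.\ laws with respect to a prior $W$ on the simplex. Its forecasts are $P_t=P(\cdot|N_{t-1})$, where
\begin{equation}\label{eq:bayes}
P(x|N)=\frac{\int\theta_x\,\theta^N\,W(d\theta)}{\int\theta^N\,W(d\theta)},\qquad \theta^N=\prod_z\theta_z^{N(z)}.
\end{equation}
Laplace's rule has this form. FPF with a growing $h_t$ does not, even if the dither is drawn only once, since exchanging two adjacent states generally changes the probability it gives to a sequence.

One may therefore ask whether all the randomness can be placed in the prior. We call a scheme of the following form a \emph{Bayesian assignment}:
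\begin{enumerate}
\item Before the first observation, draw a prior $W$ from a law that depends only on $K$.
\item From then on, forecast by \eqref{eq:bayes}, with no further randomization.
\end{enumerate}
Can a Bayesian assignment be universal, and if so, what does the restriction cost?

It is shown here that a random ripple on Laplace's flat prior makes it universal. The cost depends on the alphabet. For $K=2$, a Bayesian assignment attains the usual regret of order $\sqrt n$. For every $K\ge3$ the best order is $n^{3/4}$. Both statements refer to the expected positive part of the regret, on sequences fixed before the prior is drawn.

Section~\ref{sec:problem} gives the definitions and reviews related work. The theorems are stated in Section~\ref{sec:results}, interpreted in Section~\ref{sec:implications}, and proved in Section~\ref{sec:proofs}.

\section{Problem statement and discussion}\label{sec:problem}
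A loss is called \emph{bounded} if $|l|\le1$. The set $\mathcal B$ is arbitrary. We assume that the minimum in \eqref{eq:act} is attained, and that a minimizer is fixed as a measurable function of $P_t$. Priors are required to give positive mass to the interior of the simplex, which is exactly the condition for \eqref{eq:bayes} to be defined for all $N$. They need not have densities. The regret is
\begin{equation}
\Reg_n=\sum_{t=1}^n l(\hat b_t,x_t)-\min_b\sum_{t=1}^n l(b,x_t).
\end{equation}
Hannan consistency means that for each fixed infinite sequence, $\limsup\Reg_n/n\le0$ almost surely. Rates are measured by
\begin{equation}\label{eq:criterion}
\Rbar_n=\sup_{l\text{ bounded}}\ \max_{x_1,\ldots,x_n}\E\big[(\Reg_n)_+\big],
\end{equation}
where the expectation is over the forecaster's randomization. The positive part is taken because the prior is drawn only once: a forecaster with a bad prior is not compensated by what another prior would have gained. For forecasters that randomize independently at each step, the variance of $\Reg_n$ is at most $n$, so taking the positive part adds at most $\sqrt n$ to a bound on the expected regret.

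Without the Bayesian restriction the problem is well understood. FPF, whose analysis follows Hannan \cite{Hannan} and Kalai and Vempala \cite{KV}, has $\Rbar_n=O(\sqrt n)$. Fair coin tosses under the 0-1 loss show that no forecaster does better \cite{CBL}. The problem was later studied under the name U-calibration by Kleinberg, Paes Leme, Schneider and Teng \cite{KPST}, and Luo, Senapati and Sharan \cite{LSS} showed that the optimal expected regret is $\Theta(\sqrt{Kn})$. Recent work obtains faster rates for easier losses with the same forecaster \cite{FLMS1,Dew}. Frongillo, Luo, Mehta and Schneider \cite{FLMS2} come within a factor $O(K\log n)$ of the minimax regret of every proper loss.

The forecasters of \cite{Dew,FLMS2}, like Thompson sampling for bit prediction \cite{LKM}, announce a fresh \emph{sample} from a Dirichlet posterior at each step. Their forecasts are therefore not the conditional probabilities of an exchangeable belief. Here the forecast must be the posterior \emph{mean}. The difference between no-regret guarantees and coherence with a single prior is pointed out in \cite{PZ}. For the log loss, the relation between exchangeability and optimal prediction is studied in \cite{HB}. We know of no earlier Bayesian assignment that is universal for bounded losses, and of no lower bound for such assignments beyond $\sqrt n$.

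Two features of the setting are essential. The first is that the horizon is unknown. If $n$ is known, FPF with $h_t=\sqrt n$ and a single dither $u$ is the Bayes rule of the Dirichlet prior with parameter $\sqrt n\,u$, and the argument of Section~\ref{sec:upper} gives $\Rbar_n=O(\sqrt n)$. The difficulty is to make one prior serve at all times.

The second is that nature does not see the decisions. In the binary 0-1 problem, a Bayesian who has just guessed correctly repeats the guess. An observant nature can contradict every such guess and toss a fair coin at all other times. This holds the long-run success rate to $1/3$, while some constant guess achieves $1/2$.

\section{Main results}\label{sec:results}
Let $u_{x,j}$, for $x\in\mathcal X$ and $j\ge0$, be independent and uniform on the complex unit disk. The proposed prior is
\begin{equation}\label{eq:prior}
W(d\theta)\propto\Big(1+\frac1{8K}\sum_{x\in\mathcal X}\sum_{j\ge0}2^{-j/2}\re\big(u_{x,j}\,e^{\ii2^j\log\theta_x}\big)\Big)\,d\theta .
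\end{equation}
The expression in parentheses is a random Weierstrass-type function with values in $[\frac12,\frac32]$.

\begin{theorem}\label{th:universal}
For every $K\ge2$, the Bayesian assignment with the prior \eqref{eq:prior} is universal for the bounded losses and the log loss.
\end{theorem}

This follows from a quantitative statement.

\begin{theorem}\label{th:upper}
The Bayesian assignment with the prior \eqref{eq:prior} satisfies the following, for every sequence and every $n$.
\begin{enumerate}
\item For every bounded loss, $\E\big[\max_{m\le n}(\Reg_m)_+\big]\le C_K\,n^{3/4}$, where $C_K$ depends only on $K$. In particular, $\Rbar_n\le C_K\,n^{3/4}$.
\item For the log loss $l(b,x)=-\log b(x)$, every draw of the prior has $\Reg_n\le(K-1)\log(n+1)+\log3$.
\end{enumerate}
\end{theorem}

The principal result is that the order $n^{3/4}$ cannot be improved once there are three states.

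\begin{theorem}\label{th:lower}
If $K\ge3$, then every Bayesian assignment has
\begin{equation}
\limsup_{n\to\infty}\ n^{-3/4}\,\Rbar_n>0 .
\end{equation}
\end{theorem}

The binary case is different. Let $\mathcal X=\{0,1\}$, let $\theta$ be the probability of $1$, and let $\xi=\log\frac{\theta}{1-\theta}$. With $u_j$ independent and uniform on the unit disk, define
\begin{equation}\label{eq:riesz}
W(d\xi)\propto\theta(1-\theta)\,\mu(d\xi),\qquad \mu(d\xi)=\prod_{j\ge0}\Big(1+\half\re\big(u_je^{\ii4^j\xi}\big)\Big)\,d\xi .
\end{equation}
Here $\mu$ is a Riesz product: the partial products converge weakly to a positive $2\pi$-periodic measure with mass $2\pi$ per period \cite[Ch.~V, \S7]{Zygmund}.

\begin{theorem}\label{th:binary}
For $K=2$, the Bayesian assignment with the prior \eqref{eq:riesz} has $\Rbar_n\le C\sqrt n$ for all $n$, with an absolute constant $C$.
\end{theorem}

\section{Implications for subjective probability}\label{sec:implications}
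\subsection{The choice of a prior}
The prior \eqref{eq:prior} gives every event a probability within a factor $3$ of the one given by Laplace's prior. For coding, the two are practically the same. For decisions on individual sequences, one is universal and the other is not. The difference lies in the fine structure of the density. Roughly, a ripple of frequency $\lambda$ is averaged out until about $\lambda^2$ states have been seen, and only then begins to move the forecast. The prior thus holds a supply of dither, which Bayes' rule releases gradually. The reliance on randomness discussed in \cite{LF} remains, but it is confined to the one choice that the subjectivist theory leaves free.

\subsection{The cost of exchangeability}
The exponent has the following informal explanation. At time $n$, new dither comes from ripples whose wavelength, measured in counts, is about $\sqrt n$. A dither of amplitude $h$ therefore tilts the decision boundaries by an angle of about $h/\sqrt n$. With three states the counts can circle around a tilted boundary, crossing it at one place and returning at another. For one of the two directions of rotation this costs about $h/\sqrt n$ per step, or $h\sqrt n$ in total. On the other hand, a sequence that oscillates near the boundary costs about $n/h$. The two costs balance at $h=n^{1/4}$. With two states the frequencies move on a line, and there is no room to circle.

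The same exception appears in a classical theorem of Johnson \cite{Zabell}. For three or more states, an exchangeable rule whose forecast for each state depends only on that state's count and on the sample size is a Dirichlet rule, degenerate cases aside. For two states the hypothesis is empty. Diaconis and Ylvisaker \cite{DY} similarly characterize conjugate priors by linearity of the posterior mean. The proof of Theorem~\ref{th:lower} is an approximate statement of this kind. Small regret forces the forecast to be locally close to a Dirichlet rule, and such a rule is too predictable.

Theorem~\ref{th:lower} concerns infinitely many horizons, and not each horizon. It uses the positive part in \eqref{eq:criterion}, and makes no claim about the signed expected regret. The best dependence on $K$ is not determined here.

\section{Proofs}\label{sec:proofs}
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $K$ and may change from line to line. The unit vector of state $x$ is $e_x$, and $\one$ is the vector of ones. The symbols $\E_N$, $\Cov_N$ and $\Var_N$ refer to the posterior given the counts $N$, which need not be integers. Plain $\E$ and $\Pr$ refer to the draw of the prior. Other notation is local to each subsection.

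\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:upper}
We first write the forecast as a dithered frequency, with a dither that depends on the counts. We then bound the total variation of this dither along the sequence, and finish with the shift argument of \cite{KV,LF}.

\subsubsection{The implied dither}
Let $\alpha=N+\one$ and $s=\sum_x\alpha_x$. If $\theta$ has the Dirichlet law with parameter $\alpha$, then the mean of $s\,\theta_z\theta_x^{\ii\lambda}$ is $(\alpha_z+\ii\lambda\delta_{xz})F_x(\lambda)$, where
\begin{equation}
F_x(\lambda)=\prod_{m=\alpha_x}^{s}\Big(1+\frac{\ii\lambda}m\Big)^{-1}.
\end{equation}
Substituting \eqref{eq:prior} in \eqref{eq:bayes} shows that $P(\cdot|N)$ is proportional to the positive vector $M=\alpha+D$, with $D_x=B_x/S$ and
\begin{equation}\label{eq:SB}
S=1+\frac1{8K}\sum_{x,j}2^{-j/2}\re\big(u_{x,j}F_x(2^j)\big),\qquad
B_x=-\frac1{8K}\sum_j2^{j/2}\im\big(u_{x,j}F_x(2^j)\big).
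\end{equation}
Note that $S\in[\frac12,\frac32]$. Let $q_x=s-\alpha_x+1\ge2$ be the number of factors in $F_x$, and define $\Omega_x$ by $\Omega_x^{-2}=\sum_{m=\alpha_x}^sm^{-2}$. Then
\begin{equation}\label{eq:Omega}
\sqrt{\alpha_x/2}\le\Omega_x\le s/\sqrt{q_x}.
\end{equation}
No term of the sum defining $\Omega_x^{-2}$ exceeds $4/5$ of the total. Expanding $|F_x|^{-2}=\prod_m(1+\lambda^2/m^2)$ therefore gives
\begin{equation}\label{eq:Fsize}
1+\frac{\lambda^4}{10\,\Omega_x^4}\le|F_x(\lambda)|^{-2}\le e^{\lambda^2/\Omega_x^2}.
\end{equation}
Consequently,
\begin{equation}\label{eq:Fsum}
\sum_j2^{jp}|F_x(2^j)|\le C\,\Omega_x^p\qquad\text{for }p=\tfrac12,\tfrac32 .
\end{equation}
In particular, $|B_x|\le C\sqrt s$.

\subsubsection{The variation of the dither}
Suppose that the next state is $x$. Then $\alpha_x$ increases by one, and $F_x(\lambda)$ is multiplied by $(1+\ii\lambda/\alpha_x)/(1+\ii\lambda/(s+1))$. This factor differs from $1$ by at most $\lambda(\frac1{\alpha_x}-\frac1{s+1})\le\lambda\Omega_x^{-2}$. By \eqref{eq:Omega} and \eqref{eq:Fsum}, $B_x$ changes by at most $C\alpha_x^{-1/4}$, and the part of $S$ that belongs to $x$ changes by at most $C\alpha_x^{-3/4}$.

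Suppose instead that the next state is not $x$. Then $q_x$ increases by one, and the factor is $(1+\ii\lambda/(s+1))^{-1}$, which differs from $1$ by at most $\lambda/s$. The two changes are now at most $C\Omega_x^{3/2}/s\le C\sqrt s\,q_x^{-3/4}$ and $C\Omega_x^{1/2}/s\le Cq_x^{-3/4}$.

Over $n$ steps, the total variation of each $B_x$ is thus at most $Cn^{3/4}$, and that of $S$ is at most $Cn^{1/4}$. Write $D^{(t)}$ and $M^{(t)}$ for the values at $N_t$. Since $|B_x|\le C\sqrt n$, every draw of the prior satisfies
\begin{equation}\label{eq:variation}
\|D^{(0)}\|_1+\sum_{t=1}^n\|D^{(t)}-D^{(t-1)}\|_1\le Cn^{3/4}.
\end{equation}

\subsubsection{Bounding the regret}
Let $\Phi(M)=\min_b\sum_xM_x\,l(b,x)$, which is $1$-Lipschitz in $\|\cdot\|_1$. Let $g_x(M)$ be the loss, in state $x$, of the strategy chosen when the forecast is proportional to $M$. Optimality of the chosen strategies gives
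\[
g_x(M+e_x)\le\Phi(M+e_x)-\Phi(M)\le g_x(M).
\]
With $M=M^{(t-1)}$ and $x=x_t$, define $\beta_t=g_x(M)-\Phi(M+e_x)+\Phi(M)$, so that $0\le\beta_t\le g_x(M)-g_x(M+e_x)$. Replace $M^{(t-1)}+e_{x_t}$ by $M^{(t)}$ and sum the telescoping series. By \eqref{eq:variation},
\begin{equation}\label{eq:pathwise}
\max_{m\le n}\Reg_m\le Cn^{3/4}+\sum_{t=1}^n\beta_t .
\end{equation}

To bound $\E\beta_t$, choose $j\ge0$ with $\Omega_x\le2^j<2\Omega_x$. By \eqref{eq:Fsize}, $|F_x(2^j)|\ge e^{-2}$. Write $u_{x,j}F_x(2^j)/|F_x(2^j)|=U+\ii U'$, which is uniform on the disk. Condition on $U$ and on all the other coefficients. By \eqref{eq:SB}, this fixes $S$ and every $M_z$ with $z\ne x$. It leaves $M_x$ uniform on an interval of length
\[
h\ge c\,2^{j/2}\sqrt{1-U^2}\ge c\,\alpha_x^{1/4}\sqrt{1-U^2}.
\]
Shifting such an interval by one changes the mean of a function bounded by $1$ by at most $2/h$. Since $\E(1-U^2)^{-1/2}=4/\pi$, we get $\E\beta_t\le C(N_{t-1}(x_t)+1)^{-1/4}$. Summing separately over the occurrences of each state gives $\sum_{t\le n}\E\beta_t\le Cn^{3/4}$. With \eqref{eq:pathwise}, this proves the first claim.

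For the log loss, $\hat b_t=P_t$. The probability of the sequence is at least one third of its probability under the flat prior. The latter equals $\binom{n+K-1}{K-1}^{-1}\binom{n}{N_n}^{-1}$, which is at least $(n+1)^{-(K-1)}\max_\theta\theta^{N_n}$. This proves the second claim. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:lower}}
Assume that $\Rbar_n=o(n^{3/4})$. Using circling sequences, we first show that the posterior covariance is nearly isotropic on average. A rescaling argument then shows that the prior is asymptotically flat near the uniform distribution. Given flatness, the implied dither is shown to be $o(n^{1/4})$. Finally, a periodic sequence defeats so small a dither. The rescaling argument follows a familiar pattern in regularity theory, as in \cite{Simon}.

\subsubsection{Definitions}
Let $\V=\{y\in\mathbb R^K:\sum_xy_x=0\}$, which has dimension $d=K-1\ge2$. Write count vectors as $N=\tau\one+y$ with $y\in\V$. Parametrize the interior of the simplex by $\xi\in\V$ through $\theta_x\propto e^{\xi_x}$, and let $\psi(\xi)=K\log\big(\frac1K\sum_xe^{\xi_x}\big)$. Then $\theta^N=K^{-K\tau}e^{y\cdot\xi-\tau\psi(\xi)}$ and $\nabla\psi=K\theta-\one$. Moreover,
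\begin{equation}\label{eq:psi}
c\min(|\xi|^2,|\xi|)\le\psi\le C|\xi|^2,\qquad|\nabla\psi-\xi|\le C|\xi|^2,\qquad\big|\psi-\half|\xi|^2\big|\le C|\xi|^3 .
\end{equation}
Let $Q(N)=KP(\cdot|N)-\one$. When all counts are positive, the posterior is carried by the interior, so $Q(N)=\E_N\nabla\psi$. On this set of counts the function
\[
\Lambda(y,\tau)=\log\int e^{y\cdot\xi-\tau\psi(\xi)}\,W(d\xi)
\]
is smooth and jointly convex. For functions of $(y,\tau)$, the operators $\nabla$ and $\Delta$ act on $y$ only.

A \emph{scale} is a pair $(T,\rho)$ of powers of two with $\sqrt T\le\rho\le T/2$. For a scale, put
\[
r=\rho/T,\qquad\nu=\rho^2/T\ge1,\qquad\zeta=\xi/r,\qquad\Lambda_{T,\rho}(y,\tau)=\nu^{-1}\Lambda(\rho y,T\tau).
\]
At $N=T\tau\one+\rho y$ we have $\nabla\Lambda_{T,\rho}=\E_N\zeta$ and $\nabla^2\Lambda_{T,\rho}=\nu\,\Cov_N\zeta$. Hence
\begin{equation}\label{eq:pde}
\partial_\tau\Lambda_{T,\rho}+\half|\nabla\Lambda_{T,\rho}|^2+\frac1{2\nu}\Delta\Lambda_{T,\rho}=\E_N\big[\half|\zeta|^2-r^{-2}\psi(r\zeta)\big].
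\end{equation}
Wherever the posterior moments of $\zeta$ are bounded, \eqref{eq:psi} shows that the right side of \eqref{eq:pde} is $O(r)$ and that
\begin{equation}\label{eq:Q}
Q(N)/r=\nabla\Lambda_{T,\rho}(y,\tau)+O(r).
\end{equation}

Most of the proof uses one family of losses. Take a unit vector $a\in\V$, a width $w>0$, and a continuous nondecreasing $\chi:\mathbb R\to[-1,1]$ with $\chi(0)=0$. For $|b|\le K$ let
\[
l(b,x)=\frac1{2K}\Big[(b-Ka_x)\chi(b/w)-\int_0^b\chi(z/w)\,dz\Big].
\]
This loss is bounded. The strategy $b=a\cdot Q$ minimizes its expectation under the forecast, and all minimizers have the same losses. Since $l(0,x)=0$ and $b\chi(b/w)\ge\int_0^b\chi(z/w)\,dz$,
\begin{equation}\label{eq:test}
\Reg_n\ge-\half\sum_{t=1}^na_{x_t}\,\chi\big(a\cdot Q(N_{t-1})/w\big).
\end{equation}

\subsubsection{Circling sequences}
For an integer $L\ge2$ let $U_L=\{(y,\tau):|y|<L,\ 1/L<\tau<L\}$. Given a scale, a function $\chi$ as above, and orthonormal $a,v\in\V$, define for $\phi\in C_c^\infty(U_L)$
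\begin{equation}
J(\phi)=\frac1{T\rho^d}\sum_{N=\tau\one+y}\chi\big(a\cdot Q(N)/r\big)\,(\partial_v\phi)\Big(\frac y\rho,\frac\tau T\Big),
\end{equation}
where the sum is over integer count vectors. The pair $a,v$ exists because $K\ge3$.

\begin{lemma}\label{lem:circle}
There is $C=C(K,L)$ such that if $T\ge C$, $r\le1/C$ and $\|\phi\|_{C^2}\le1$, then
\[
\E\big[(|J(\phi)|-Cr)_+\big]\le C\,\Rbar_{2KLT}/T .
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $L$. Fix an integer $L'\ge2L+2\sqrt{KL}$. Choose $y_0$ uniformly among the integer points of $\V$ with $|y_0|\le L'\rho$. Begin the sequence with a string whose counts are $L'\rho\one+y_0$, and continue with independent uniform states up to time $n=2KLT$. Let $p(N)$ be the probability that the counts pass through $N$.

Suppose that $(y/\rho,\tau/T)\in U_{2L}$. For small $r$, the initial string ends before time $K\tau$. Let $Y\in\V$ be the centered count vector of the independent states up to that time. Then $p(N)$ is the probability that $|y-Y|\le L'\rho$, divided by the number of possible $y_0$. The mean of $|Y|^2$ is at most $n\le2KL\rho^2$, so this probability is at least $\half$. Thus $p(N)\ge c\rho^{-d}$.

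Now add a circulation. Put $\tilde\phi(N)=\phi(y/\rho,\tau/T)$ and
\[
\delta_x(N)=\epsilon\rho^{1-d}\sum_{z\in\mathcal X}(a_xv_z-v_xa_z)\,\tilde\phi(N-e_z).
\]
We have $\sum_x\delta_x(N)=0$ because $a,v\in\V$, and $\sum_x\delta_x(N-e_x)=0$ by antisymmetry. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\rho\sum_zv_z\tilde\phi(N-e_z)=-(\partial_v\phi)(y/\rho,\tau/T)+O(1/\rho),
\end{equation}
and likewise for $a$. Also $\delta_x(N)=0$ unless $(y/\rho,\tau/T)\in U_{2L}$. So $|\delta_x(N)|\le p(N)/K$ when $|\epsilon|$ is a small enough constant.

After the initial string, let the next state be $x$ with probability $1/K+\delta_x(N)/p(N)$ instead of $1/K$. By the two identities for $\delta$ and induction on time, the counts still pass through $N$ with probability $p(N)$. Fix the prior and average \eqref{eq:test}, with $w=r$, over this sequence. The initial string contributes $O(\rho)$. The terms $1/K$ contribute nothing, because $\sum_xa_x=0$. The average regret is therefore at least
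\[
-\half\sum_N\chi\big(a\cdot Q(N)/r\big)\,a\cdot\delta(N)-C\rho\ \ge\ \half\epsilon\,TJ(\phi)-C(\rho+T/\rho).
\]
Here we used \eqref{eq:taylor} and the fact that the sum has $O(T\rho^d)$ nonzero terms. Note that $T/\rho\le\rho=rT$. The law of the sequence does not depend on the prior. Taking positive parts and expectations, for both signs of $\epsilon$, proves the lemma.
\end{proof}

For each $T$ there are $O(\log T)$ scales, so the bounds in Lemma~\ref{lem:circle} are summable over all scales. Hence, almost surely,
\begin{equation}\label{eq:Jzero}
J(\phi)\to0\quad\text{along every sequence of scales with }T\to\infty,\ r\to0 .
\end{equation}
We require this for $\chi=\tanh$, a countable dense set of pairs $(a,v)$, and a countable $C^1$-dense subset of each $C_c^\infty(U_L)$.

\subsubsection{The prior is locally flat}
We use standard facts on convex functions on open convex sets \cite[Thms.~10.9, 24.5, 25.5]{Rock}. A finite convex function is differentiable almost everywhere. A locally bounded sequence of convex functions has a locally uniformly convergent subsequence. If convex functions converge pointwise to a finite limit that is differentiable at $z$, and $z_i\to z$, then their gradients at $z_i$ converge to its gradient at $z$.

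First, $W$ almost surely has full support. Indeed, the maximum of $\sum_xq_x\log\theta_x$ over the support is a finite, homogeneous convex function of $q\in(0,\infty)^K$. So for almost every $q$ in the simplex there is a unique maximizer $\theta^*(q)$. If the frequencies tend to such a $q$, the posterior concentrates at $\theta^*(q)$. For the loss $\half|b-e_x|^2$, with $b$ in the simplex, we then have $\Reg_n/n\to\half|\theta^*(q)-q|^2$. Draw $q$ uniformly, and draw the states independently from $q$. Fatou's lemma and $\Rbar_n=o(n)$ give $\theta^*(q)=q$ almost surely, so the support is the whole simplex.

Fix a prior with full support that satisfies \eqref{eq:Jzero}, and define
\[
\mathcal E(T,\rho)=\sup_{|y|\le1}|\nabla\Lambda_{T,\rho}(y,1)-y| .
\]
By Laplace's method, $\Lambda(Ty,T)/T$ tends, for $|y|<1$, to the convex conjugate $\psi^*(y)$. Its gradient is $y+O(|y|^2)$ near $0$. Hence there is $r_0>0$ such that
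\begin{equation}\label{eq:macro}
\limsup_{T\to\infty}\mathcal E(T,rT)<\half\qquad\text{for each fixed }r\le r_0 .
\end{equation}

\begin{lemma}\label{lem:rigid}
Let $(T_i,\rho_i)$ be scales with $T_i\to\infty$ and $r_i\to0$. Suppose that for each $k\ge1$ we have $\mathcal E(8^{-k}T_i,2^{-k}\rho_i)\le\half$ for all large $i$. Then on every compact subset of $\V\times(0,\infty)$, each posterior moment of $\zeta$ is eventually bounded, and $\nabla\Lambda_{T_i,\rho_i}(y,\tau)\to y/\tau$ uniformly.
\end{lemma}

\begin{proof}
Write $\Lambda_i=\Lambda_{T_i,\rho_i}$. The hypothesis says that for large $i$,
\begin{equation}\label{eq:early}
\big|8^{-k}\nabla\Lambda_i(y,8^{-k})-y\big|\le2^{-k-1}\qquad\text{for }|y|\le2^{-k}.
\end{equation}
Let $\Pi$ be the posterior law of $\zeta$ at $(0,8^{-k})$. By \eqref{eq:early}, $\int e^{\nu y\cdot\zeta}d\Pi\le e^{C_k\nu}$ for $|y|\le2^{-k}$. Since $\nu\ge1$, Chernoff's bound shows that $\Pi$ gives mass at least $\half$ to a ball whose radius does not depend on $i$. Now
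\[
\Lambda_i(y,\tau)-\Lambda_i(0,8^{-k})=\frac1\nu\log\int\exp\Big(\nu\big[y\cdot\zeta-(\tau-8^{-k})r^{-2}\psi(r\zeta)\big]\Big)d\Pi .
\]
On a compact subset of $\{\tau>8^{-k}\}$, the ball bounds this quantity from below. The first inequality in \eqref{eq:psi} bounds it from above once $r$ is small. As $k$ is arbitrary, $\Lambda_i-\Lambda_i(0,1)$ is eventually bounded on each compact set. By Jensen's inequality, $\E_Ne^{z\cdot\zeta}\le\exp(\Lambda_i(y+z,\tau)-\Lambda_i(y,\tau))$, which bounds the moments.

Pass to any subsequence along which $\Lambda_i-\Lambda_i(0,1)$ converges locally uniformly to a convex function $\Lambda_\infty$, and $1/\nu_i$ converges. Since $J(\phi)$ is a Riemann sum, \eqref{eq:Q}, \eqref{eq:Jzero} and dominated convergence give $\int\tanh(\partial_a\Lambda_\infty)\,\partial_v\phi=0$ for all test functions $\phi$. So $\tanh(\partial_a\Lambda_\infty)$, and hence $\partial_a\Lambda_\infty$, is invariant under translations along $v$, up to null sets. Thus $\partial_v\partial_a\Lambda_\infty=0$ as a distribution, for a dense set of orthonormal pairs and therefore for all of them.

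In orthonormal coordinates on $\V$, this says that $\Lambda_\infty$ is annihilated by
\begin{equation}\label{eq:ops}
\partial_k\partial_m\quad\text{and}\quad\partial_k^2-\partial_m^2\qquad(k\ne m).
\end{equation}
Every third derivative in $y$ is a sum of derivatives of these operators, because $\partial_k^3=\partial_k(\partial_k^2-\partial_m^2)+\partial_m(\partial_k\partial_m)$. It follows that
\[
\Lambda_\infty(y,\tau)=\half\kappa(\tau)|y|^2+\beta(\tau)\cdot y+\beta_0(\tau),
\]
with locally Lipschitz coefficients. In particular, $\nabla\Lambda_i\to\kappa y+\beta$ locally uniformly. Equation \eqref{eq:pde} passes to the limit in the sense of distributions, with right side zero. Comparing coefficients gives $\kappa'=-\kappa^2$ and $\beta'=-\kappa\beta$.

In the limit, \eqref{eq:early} gives $|\tau\kappa(\tau)-1|\le\half$ and $|\tau\beta(\tau)|\le2^{-k-1}$ at $\tau=8^{-k}$, for every $k$. The first condition forces $\kappa=1/\tau$. Then $\tau\beta(\tau)$ is constant, and the second condition forces $\beta=0$. All subsequential limits thus have gradient $y/\tau$.
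\end{proof}

For each $j$, consider the chain of scales $(8^{-k}4^j,\,2^{-k}2^j)$, $k=0,1,\ldots$, continued as long as the ratio $r=4^k2^{-j}$ is at most $r_0$. Every scale in the chain has $T\ge2^{j/2}$. Call a scale bad if $\mathcal E>\half$. Suppose that infinitely many chains contain a bad scale, and pick the last bad scale in each. By \eqref{eq:macro}, the ratios of these scales tend to $0$. So any fixed number of their successors eventually belong to the chain, and are not bad. Lemma~\ref{lem:rigid} then gives $\mathcal E\to0$ along the chosen scales, a contradiction.

Hence only finitely many chains contain a bad scale, and Lemma~\ref{lem:rigid} applies to the scales $(4^j,2^j)$. From now on write $\Lambda_j=\Lambda_{4^j,2^j}$, so that $\nu=1$ and $r=2^{-j}$. The derivatives of $\Lambda_j$ are, up to sign, joint cumulants of $\zeta$ and $r^{-2}\psi(r\zeta)$, so they are eventually bounded on compact sets. We conclude that almost surely, locally uniformly,
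\begin{equation}\label{eq:flat}
\nabla\Lambda_j\to y/\tau,\qquad\nabla^2\Lambda_j\to I/\tau .
\end{equation}

\subsubsection{The implied dither is small}
Let $\mathrm{clip}(z)$ be the point of $[-1,1]$ nearest to $z$. Take $\chi(z)=\mathrm{clip}(z/100)$, the scale $(4^j,2^j)$, and the finitely many pairs $(a,v)$ that produce the operators \eqref{eq:ops}. Let $Y_j$ be the supremum of $|J(\phi)|$ over these pairs and over $\phi\in C_c^\infty(U_5)$ with $\|\phi\|_{C^{K+3}}\le1$. Set $Y_j=0$ for the first few $j$, to which Lemma~\ref{lem:circle} with $L=8$ does not apply.

Expand $\phi$ in a Fourier series on a box containing $U_8$, and multiply the series by a fixed cutoff in $C_c^\infty(U_8)$ that equals $1$ on $U_5$. The term with index $k\in\mathbb Z^K$ is a fixed function of $C^2$ norm $O((1+|k|)^2)$, times a coefficient of size $O((1+|k|)^{-K-3})$. Applying Lemma~\ref{lem:circle} to each fixed function and summing gives
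\begin{equation}\label{eq:EY}
\E Y_j\le C\big(2^{-j}+4^{-j}\,\Rbar_{16K4^j}\big)=o(2^{-j/2}).
\end{equation}

In the rest of the proof $C$ may depend on the prior, and $j$ is larger than a threshold that may depend on the prior. By \eqref{eq:Q} and \eqref{eq:flat}, no clipping occurs on $U_5$. The Riemann sum $J(\phi)$ has mesh $O(r)$, so it equals a fixed positive multiple of $\int\partial_a\Lambda_j\,\partial_v\phi$, up to an error $Cr\|\phi\|_{C^2}$. Let $G=\nabla^3\Lambda_j$. Expressing third derivatives through \eqref{eq:ops} as before,
\begin{equation}\label{eq:weak}
\Big|\int G\,\phi\Big|\le C(Y_j+r)\|\phi\|_{C^{K+4}},\qquad\phi\in C_c^\infty(U_5).
\end{equation}
Each $y$-derivative of the right side of \eqref{eq:pde} is a joint cumulant with one argument bounded by $Cr|\zeta|^3$, and so is $O(r)$. Differentiating \eqref{eq:pde} three times therefore gives, on $U_5$,
\begin{equation}\label{eq:Gpde}
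\big|\partial_\tau G+\half\Delta G+\nabla\Lambda_j\cdot\nabla G\big|\le C(|G|+r).
\end{equation}

We now turn \eqref{eq:weak} into a pointwise bound. Let $\mathcal C_\ell(z)$ be the open ball of radius $\ell\le1$ around $z$ in the metric $\max(|y-y'|,|\tau-\tau'|^{1/2})$. The interior H\"older estimate for parabolic equations \cite{KS} implies the following. If $g$ is smooth, and both $|g|$ and $|\partial_\tau g+\half\Delta g+b\cdot\nabla g|$ are at most $A$ on $\mathcal C_\ell(z)$, then $|g-g(z)|\le C\eta^\gamma A$ on $\mathcal C_{\eta\ell}(z)$ for $\eta\le\half$. Here $C$ and $\gamma>0$ depend only on $d$ and a bound on $|b|$.

Let $\ell(z)$ be the largest $\ell\le1$ with $\mathcal C_\ell(z)\subset U_5$, and let $m=3K+9$. Choose $z\in U_5$ maximizing $\ell(z)^m|G(z)|$, and put $\ell=\ell(z)$. Then $|G|\le2^m|G(z)|$ on $\mathcal C_{\ell/2}(z)$. By \eqref{eq:Gpde} and the H\"older estimate, applied to each entry of $G$, there is $\eta>0$ independent of $j$ with
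\[
|G-G(z)|\le\half(|G(z)|+r)\quad\text{on }\mathcal C_{\eta\ell}(z).
\]
This ball supports a smooth $\phi\ge0$ with integral $1$ and $\|\phi\|_{C^{K+4}}\le C\ell^{-(d+2)-2(K+4)}=C\ell^{-m}$. Using it in \eqref{eq:weak} gives $\ell^m|G(z)|\le C(Y_j+r)$. By the choice of $z$,
\begin{equation}\label{eq:third}
|G(0,\tau)|\le C(Y_j+r),\qquad1\le\tau\le4 .
\end{equation}

Differentiate \eqref{eq:pde} once, at $y=0$. By \eqref{eq:third}, for $1\le\tau\le4$,
\[
\partial_\tau(\tau\nabla\Lambda_j)=(I-\tau\nabla^2\Lambda_j)\nabla\Lambda_j+O(Y_j+r),
\]
and the matrix in parentheses tends to zero by \eqref{eq:flat}. Define the amplitude of the dither by
\[
h_j=\sup_{4^j\le\tau\le4^{j+1}}\tau|\nabla\Lambda(0,\tau)|=2^j\sup_{1\le\tau\le4}\tau|\nabla\Lambda_j(0,\tau)| .
\]
Gronwall's inequality gives $h_j\le1.2\,h_{j-1}+C(2^jY_j+1)$ for large $j$. So $\sup_jh_j/Z_j$ is almost surely finite, where $Z_j=\sum_{i=0}^j1.2^{\,j-i}(2^iY_i+1)$. Since $1.2<\sqrt2$, \eqref{eq:EY} gives $\E Z_j=o(2^{j/2})$. Therefore
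\begin{equation}\label{eq:small}
2^{-j/2}h_j\to0\quad\text{in probability.}
\end{equation}

\subsubsection{A periodic sequence}
Label the states $1,\ldots,K$, and let the sequence run through them cyclically. Take $T=4^j$ and $n=4KT$. Apply \eqref{eq:test} with $a=(e_1-e_2)/\sqrt2$, $\chi=\mathrm{clip}$ and $w=T^{-3/4}$. With $q_\tau=a\cdot Q(\tau\one)$ and $q'_\tau=a\cdot Q(\tau\one+e_1)$, it reads
\begin{equation}\label{eq:final}
\Reg_n\ge\frac1{2\sqrt2}\sum_{\tau=0}^{4T-1}\Big[\mathrm{clip}(T^{3/4}q'_\tau)-\mathrm{clip}(T^{3/4}q_\tau)\Big].
\end{equation}
By Bayes' rule, \eqref{eq:psi}, \eqref{eq:flat} and the moment bounds, almost surely
\[
q'_\tau-q_\tau=\frac{\Cov_{\tau\one}(K\,a\cdot\theta,\,K\theta_1)}{\E_{\tau\one}[K\theta_1]}=\frac{1+o(1)}{\sqrt2\,\tau}.
\]
So the number of negative terms in \eqref{eq:final} is bounded independently of $j$, and each is at least $-2$. For $T\le\tau<4T$, \eqref{eq:Q} gives $|q_\tau|,|q'_\tau|\le(h_j+C)/T$. By \eqref{eq:small}, with probability tending to one, none of these $3T$ terms is clipped and each is at least $T^{-1/4}/8$. Hence $\Pr(\Reg_n\ge T^{3/4}/10)\to1$. This contradicts $\Rbar_n=o(n^{3/4})$. \hfill$\Box$

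\subsection{Proof of Theorem~\ref{th:binary}}
\subsubsection{Definitions}
For real counts $N\ge0$, write $P=P(1|N)$ and
\[
\alpha=N+\one,\qquad s=\alpha_0+\alpha_1,\qquad\theta^*=\frac{\alpha_1}s,\qquad\xi^*=\log\frac{\alpha_1}{\alpha_0},\qquad\sigma^2=\frac1{\alpha_0}+\frac1{\alpha_1}.
\]
Note that $4/s\le\sigma^2\le2$. The next lemma says that the posterior has the same spread as under the flat prior. It is proved in the Appendix.

\begin{lemma}\label{lem:moments}
For all coefficients $|u_j|\le1$ in \eqref{eq:riesz} and all real $N\ge0$,
\[
\E_N|\xi-\xi^*|^4\le C\sigma^4,\qquad\E_N|\theta-\theta^*|^4\le\frac C{(s\sigma)^4},\qquad\Cov_N(\theta,\xi)\ge\frac cs,\qquad P(x|N)\ge\frac{c\,\alpha_x}s .
\]
\end{lemma}

We use the usual reduction to threshold losses (see, e.g., \cite{KPST}). The minimal expected loss is a concave, $2$-Lipschitz function of the forecast $p$. It thus equals an affine function minus $\int_{(0,1)}(p-v)_+\,m(dv)$, for a positive measure $m$ of mass at most $4$. The chosen strategy corresponds to a supporting line, so $\Reg_n=\int\Reg_n^{(v)}m(dv)$, where
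\[
\Reg_n^{(v)}=(y_n)_+-\sum_{t=1}^nI_t\,(x_t-v),\qquad y_t=N_t(1)-vt .
\]
Here $I_t=1$ if $P_t(1)>v$, $I_t=0$ if $P_t(1)<v$, and $I_t\in[0,1]$ otherwise. Fix $v$. Call $t$ a \emph{crossing time} if $v$ lies in the closed interval between $P_t(1)$ and $P_{t+1}(1)$, and let $M$ be the number of crossing times up to $n$. It suffices to show that
\begin{equation}\label{eq:two}
\Reg_n^{(v)}\le3M+C\sqrt n\qquad\text{and}\qquad\E M\le C\sqrt n .
\end{equation}

\subsubsection{The decision boundary}
Use the coordinates $t=s-2$ and $y=N(1)-vt$. The likelihood is proportional to $e^{y\xi-t\psi(\xi)}$, where now $\psi'(\xi)=\theta-v$. Hence $\partial_yP=\Cov_N(\theta,\xi)\ge c/s$ and $\partial_tP=-\Cov_N(\theta,\psi)$. Lemma~\ref{lem:moments} also gives
\begin{equation}\label{eq:near}
|y-s(P-v)|\le C\sqrt s .
\end{equation}
Call $N$ a boundary point if $P=v$. At such a point, with $(\tilde\theta,\tilde\xi)$ an independent copy under the posterior, H\"older's inequality and the lemma give
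\[
|\partial_tP|\le\half\E_N\big[|\theta-\tilde\theta|\,|\xi-\tilde\xi|\,(|\theta-v|+|\tilde\theta-v|)\big]\le\frac C{s^2\sigma}\le Cs^{-3/2}.
\]
We claim that any two boundary points with $s\le s'$ satisfy
\begin{equation}\label{eq:slow}
|y'-y|\le C(\sqrt{s'}-\sqrt s).
\end{equation}
For $s'>2s$ this follows from \eqref{eq:near}. Suppose that $s'\le2s$ and that \eqref{eq:slow} fails with a large $C$. On the segment joining the two points, the derivative of $P-v$ at each of its zeros is then nonzero, with the sign of $y'-y$. Such a function has at most one zero, but this one vanishes at both ends. The claim follows.

For each crossing time $t$, pick a boundary point on the segment from $N_{t-1}$ to $N_t$. Between two consecutive crossing times, $I_t$ is constant. The terms of $\Reg_n^{(v)}$ in such a stretch add up to at most $|y'-y|+2$, where $y$ and $y'$ belong to the two boundary points. Each crossing time contributes at most $1$. By \eqref{eq:slow}, these contributions total at most $3M+C\sqrt n$. The stretch before the first crossing contributes at most $C\sqrt n$, by \eqref{eq:near}.

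The last stretch starts at $|y|\le C\sqrt n$. By \eqref{eq:near}, it ends with $y_n\ge-C\sqrt n$ if $I_t=1$ on it, and with $y_n\le C\sqrt n$ if $I_t=0$ on it or it is empty. Together with $(y_n)_+$, it thus contributes at most $C\sqrt n$. This proves the first part of \eqref{eq:two}.

\subsubsection{The number of crossings}
Let $\lambda=4^j$, and let $\E'$ and $\Cov'$ refer to the posterior with $u_j$ replaced by $0$. Lemma~\ref{lem:moments} and Taylor's formula for $e^{\ii\lambda(\xi-\xi^*)}$ give $|\Cov'(\theta,e^{\ii\lambda\xi})|\ge(c\lambda-C\lambda^2\sigma)/s$. Let $c_0$ be a small constant, and suppose that $\sigma\le c_0$. Choose $j$ with $c_0/4<\lambda\sigma\le c_0$. The covariance then has modulus at least $2\eta$, where $\eta=c/(s\sigma)$. Put $A=\E'[\theta-v]$ and $z=\E'[(\theta-v)e^{\ii\lambda\xi}]$, so that $|A|+|z|\ge2\eta$. Restoring $u_j$,
\[
P-v=\frac{A+\half\re(u_jz)}{1+\half\re(u_j\E'e^{\ii\lambda\xi})},
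\]
and the denominator lies in $[\frac12,\frac32]$. Condition on the other coefficients. If $|z|\ge\eta$, the numerator has a density bounded by $C/\eta$. Otherwise its modulus is at least $\eta/2$. In both cases,
\begin{equation}\label{eq:anti}
\Pr(|P-v|\le\delta)\le Cs\sigma\delta\qquad\text{for all }\delta>0 .
\end{equation}

Observing $x$ moves $P$ toward $x$ by $\Var_N(\theta)/P(x|N)$, which is positive and at most $C/(s\sigma^2\alpha_x)$. By \eqref{eq:anti}, a crossing has probability at most $C/(\sigma\alpha_x)\le C\alpha_x^{-1/2}$. These probabilities sum to at most $C\sqrt n$.

The times with $\sigma>c_0$ form an initial period in which one of the states occurs a bounded number of times. This period has a bounded number of runs. Within a run $P$ is strictly monotone, so each run contains at most two crossing times. This completes the proof of \eqref{eq:two}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:universal}}
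For the log loss, the claim is immediate from the second part of Theorem~\ref{th:upper}. For a bounded loss, the first part shows that $\sum_k2^{-k}\max_{m\le2^k}(\Reg_m)_+$ has finite expectation. Its terms therefore tend to zero almost surely, which gives $\limsup\Reg_n/n\le0$. \hfill$\Box$

\appendix[Proof of Lemma~\ref{lem:moments}]
The posterior is proportional to $e^{-F}\mu$, where $F$ is the function of $\xi$ with $F(\xi^*)=0$ and $F'=s(\theta-\theta^*)$. Thus $F''=s\theta(1-\theta)$, $F''(\xi^*)=\sigma^{-2}$ and $|F'''|\le F''$. With $z=\xi-\xi^*$, it follows that
\begin{equation}\label{eq:Fpp}
e^{-|z|}\le\sigma^2F''\le e^{|z|},\qquad F''\le\sigma^{-2}+|F'| .
\end{equation}
The lower bound gives $F\ge\min(z^2,|z|)/(3\sigma^2)$. The last bound shows that wherever $|F'|\ge1/\sigma$, we have $dF/d|F'|=|F'|/F''\ge\sigma/3$, since $\sigma\le\sqrt2$. Hence
\begin{equation}\label{eq:byF}
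|\xi-\xi^*|\le C\sigma(1+F),\qquad|\theta-\theta^*|\le\frac{1+3F}{s\sigma}.
\end{equation}

Choose $j\ge0$ with $\sigma/4<4^{-j}\le\sigma$, and let $A_k=\xi^*+2\pi4^{-j}[k,k+1)$ for $k\in\mathbb Z$. The factors of $\mu$ with index at least $j$ form a measure of period $2\pi4^{-j}$. The logarithm of the factor with index $i<j$ is $4^i$-Lipschitz and has oscillation at most $\log3$. A shift by $k$ periods therefore changes the logarithm of the product of these factors by at most
\[
\sum_{i<j}\min\big(\log3,\ 2\pi|k|4^{i-j}\big)\le C+\log(1+|k|).
\]
So $c/(1+|k|)\le\mu(A_k)/\mu(A_0)\le C(1+|k|)$.

By \eqref{eq:byF}, $F\ge c|k|-C$ on $A_k$, and thus $\int e^{-F/2}d\mu\le C\mu(A_0)$. By \eqref{eq:Fpp}, $F\le C$ on $A_0\cup A_2$. It follows that $\E_Ne^{F/2}\le C$, and that $A_0$ and $A_2$ each have posterior probability at least $c$. The two moment bounds now follow from \eqref{eq:byF}.

For an independent copy $(\tilde\theta,\tilde\xi)$, we have $2\Cov_N(\theta,\xi)=\E_N[(\tilde\theta-\theta)(\tilde\xi-\xi)]$. The integrand is nonnegative, and by \eqref{eq:Fpp} it is at least $c/s$ when $\xi\in A_0$ and $\tilde\xi\in A_2$. This proves the third bound. Finally, on $A_0$ we have $\theta\ge c\theta^*$ and $1-\theta\ge c(1-\theta^*)$, which proves the fourth. \hfill$\Box$

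\end{document}
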